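\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\qed{\hfill\vrule height5pt width5pt depth0pt}
\def\one#1{1_{\{#1\}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\proof}{\noindent{\bf Proof:\ }}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{An elementary proof of the Kella--Boxma martingale theorem for storage processes with L\'evy-type input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be the sum of an adapted c\`adl\`ag process of finite variation and the integral of a bounded adapted left continuous right limit process with respect to a multidimensional L\'evy process. Kella and Boxma showed that the Kella--Whitt process $M$ associated with $e^{iZ}$ is a square integrable martingale and that $M(t)/t\to0$ a.s.\ and in $L^2$. The same holds for $e^{-Z}$ if the L\'evy process has no negative jumps, the integrand is nonnegative and $Z$ is bounded below. We prove both statements with one summation by parts, using neither It\^o's formula, quadratic variation, Poisson random measures nor local martingales.
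\end{abstract}

\section{Introduction}

Kella and Whitt \cite{kw1992} associated a local martingale $M$ with the sum of a L\'evy process and an adapted process $Y$ of finite variation. It is widely used in the analysis of queues and storage models; textbook accounts are in Section~IX.3 of \cite{a2003} and Section~4.4 of \cite{k2006}. There is a version for Markov additive input in \cite{ak2000} and one for nonexponential functions of reflected processes in \cite{ny2005}. To make $M$ a true martingale, \cite{kw1992} imposed moment conditions on $Y$. Kella and Boxma \cite{kb2013} discovered that these can be dropped, even for L\'evy-type input, that is, for stochastic integrals of bounded processes with respect to a L\'evy process. Their main result (Theorem~2 there) says that $M$ is a square integrable martingale with $M(t)/t\to0$ almost surely and in $L^2$. Its real valued version assumes no negative jumps, nonnegative integrands and a storage level which is bounded below.

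The proof in \cite{kb2013} starts from an exponential martingale, deduces that $M$ is a local martingale, computes $[M,M]$ with It\^o's formula and compensates its jumps. The most direct argument that we know of is due to Kella and Yor \cite{ky2017}, who treat general smooth functions of a L\'evy process or a jump diffusion and of $Y$. They combine It\^o's formula with the L\'evy--It\^o decomposition to write $M$ as a Brownian integral plus a compensated Poisson integral, and then bound $E[M,M]$. In both papers the almost sure limit comes from a further stochastic integral and a continuous time Kronecker lemma.

Our goal is to prove the theorem of \cite{kb2013}, under its original assumptions, without this calculus. Summation by parts shows that an increment of $M$ is a limit of sums of martingale differences. On a grid of mesh $h$, each difference has variance $O(h)$, as one reads off from the definition of the L\'evy exponent. This one estimate yields the martingale property, square integrability and, with Doob's inequality, the two limits. The L\'evy process is never decomposed, its jumps need no separate treatment, and the complex and real cases are proved together.

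The ingredients have a history. The factorization in Lemma~\ref{path} is the one used in \cite{kw1992}. Summation by parts is a classical way to handle the product of a martingale and a continuous process of finite variation, under an integrability condition (Theorem~1.2.8 of \cite{sv1979}) or after localization (Section~2.3 of \cite{ek1986}). Products of conditionally normalized exponentials are familiar from limit theory (e.g., \cite{js2003}), and the use of Doob's inequality on dyadic blocks is standard. What we add is the observation that the resulting sums, after a harmless truncation, have an $L^2$ bound in which the variation of $Y$ does not appear.

Section~\ref{sec:setup} gives the assumptions and a pathwise formula for $M$. The theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:moment}, which is not needed for the theorem, recovers the exact second moment of $M$ from the same sums.

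From stochastic integration the reader needs only to know that the integral defining the input is the limit of its Riemann sums. For ordinary L\'evy input even this is unnecessary.

\section{The process $M$ and its pathwise form}\label{sec:setup}

We work with a filtration $\{\F_t\}$ satisfying the usual conditions. {\em Bounded} always means bounded by a nonrandom constant, and VF stands for finite variation on finite intervals. For a c\`adl\`ag VF function $g$ we write $\Delta g(t)=g(t)-g(t-)$ for its jumps and $g^c$ for its continuous part.

Let $X=(X_1,\ldots,X_K)$ be a c\`adl\`ag L\'evy process with respect to $\{\F_t\}$, so that $X(u+h)-X(u)$ is independent of $\F_u$ and distributed like $X(h)$. Its exponent $\psi$ and, when there are no negative jumps, its Laplace--Stieltjes exponent $\varphi$ are finite continuous functions satisfying
\begin{equation}\label{exponents}
Ee^{i\alpha^TX(h)}=e^{h\psi(\alpha)}\quad(\alpha\in\mathbb{R}^K),\qquad
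Ee^{-\alpha^TX(h)}=e^{h\varphi(\alpha)}\quad(\alpha\in\mathbb{R}_+^K).
\end{equation}
Let $I=(I_1,\ldots,I_K)$ be bounded, c\`adl\`ag and adapted, let $Y$ be c\`adl\`ag, adapted and a.s.\ VF, and set
\[
\tilde X(t)=\sum_{k=1}^K\int_{(0,t]}I_k(u-)\,dX_k(u),\qquad Z(t)=\tilde X(t)+Y(t).
\]
We treat the two cases of \cite{kb2013} in a common notation.
\begin{itemize}
\item[(F)] $\theta=i$ and $\kappa=\psi$, with no further assumptions.
\item[(L)] $\theta=-1$ and $\kappa=\varphi$, where the $X_k$ have no negative jumps, the $I_k$ are nonnegative and $Z$ is bounded below.
\end{itemize}
In either case $|e^{\theta Z}|\le b$ for some constant $b>0$. The process of interest is
\begin{align}
M(t)&=\int_0^t\kappa(I(u))e^{\theta Z(u)}du+e^{\theta Z(0)}-e^{\theta Z(t)}
+\theta\int_0^te^{\theta Z(u)}dY^c(u)\nonumber\\
&\quad+\sum_{0<u\le t}e^{\theta Z(u)}\left(1-e^{-\theta\Delta Y(u)}\right).\label{M}
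\end{align}
It is c\`adl\`ag and adapted, with $M(0)=0$. Following \cite{kw1992}, write $e^{\theta Z}=WV$, where
\[
W(t)=e^{\theta\tilde X(t)-\int_0^t\kappa(I(u))du},\qquad
V(t)=e^{\theta Y(t)+\int_0^t\kappa(I(u))du}.
\]
We will not need to know that $W$ is a martingale.

\begin{Lemma}\label{path}
For $0\le s<t$, with a pathwise Lebesgue--Stieltjes integral,
\begin{equation}\label{eq:path}
M(t)-M(s)=W(s)V(s)-W(t)V(t)+\int_{(s,t]}W(u)\,dV(u).
\end{equation}
\end{Lemma}

\proof
By the chain rule for VF functions, the measure $dV$ has continuous part $V(u)\left(\kappa(I(u))du+\theta\,dY^c(u)\right)$ and atoms $\Delta V(u)=V(u)(1-e^{-\theta\Delta Y(u)})$. Multiplying by $W(u)$ and integrating gives the two integrals and the sum in (\ref{M}).\qed

\medskip
Finally, here is the fact about Riemann sums that we use (Theorem~21 in Chapter~II of \cite{p2004}). Let $G$ be adapted and c\`adl\`ag and let $U$ be a semimartingale; for us, $U=X_k$ or $U(u)=u$. If $t_j=s+j(t-s)/n$, then as $n\to\infty$,
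\begin{equation}\label{riemann}
\max_{j\le n}\left|\sum_{\ell=1}^jG(t_{\ell-1})\big(U(t_\ell)-U(t_{\ell-1})\big)-\int_{(s,t_j]}G(u-)\,dU(u)\right|\to0
\end{equation}
in probability.

\section{$M$ is an $L^2$ martingale with rate zero}\label{sec:main}

Fix $0\le s<t$. For $n\ge1$ let $h=(t-s)/n$ and $t_j=s+jh$, $0\le j\le n$. Suppressing the dependence on $n$, define
\[
\xi_j=\exp\Big(\theta I(t_{j-1})^T\big(X(t_j)-X(t_{j-1})\big)-h\kappa(I(t_{j-1}))\Big),\qquad 1\le j\le n,
\]
and
\[
w_j=W(s)\,\xi_1\cdots\xi_j,\qquad H_j=w_jV(t_j),\qquad 0\le j\le n.
\]
Thus $w_j$ and $H_j$ are $\F_{t_j}$-measurable approximations of $W(t_j)$ and $e^{\theta Z(t_j)}$. Our approximation of $M(t)-M(s)$ is
\begin{equation}\label{Sn}
S_n=\sum_{j=1}^nH_{j-1}\one{|H_{j-1}|\le2b}\,(1-\xi_j).
\end{equation}
Put $A(u)=-2\,\mathrm{Re}\,\psi(I(u))$ in case (F) and $A(u)=\varphi(2I(u))-2\varphi(I(u))$ in case (L). As $I$ is bounded and the exponents are continuous, $|A|\le a$ for some constant $a$.

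\begin{Lemma}\label{moments}
$E[S_n|\F_s]=0$ and $E|S_n|^2\le4b^2n(e^{ah}-1)$.
\end{Lemma}

\proof
The vector $I(t_{j-1})$ is $\F_{t_{j-1}}$-measurable and $X(t_j)-X(t_{j-1})$ is independent of $\F_{t_{j-1}}$. So (\ref{exponents}) gives $E[\xi_j|\F_{t_{j-1}}]=1$ and $E[\,|\xi_j|^2|\F_{t_{j-1}}]=e^{hA(t_{j-1})}$, whence
\begin{equation}\label{step}
E\big[\,|1-\xi_j|^2\,\big|\,\F_{t_{j-1}}\big]=e^{hA(t_{j-1})}-1\le e^{ah}-1.
\end{equation}
The coefficient of $1-\xi_j$ in (\ref{Sn}) is $\F_{t_{j-1}}$-measurable and has modulus at most $2b$. The terms of $S_n$ are therefore square integrable martingale differences, and their variances add.\qed

\begin{Lemma}\label{limit}
$S_n\to M(t)-M(s)$ in probability as $n\to\infty$.
\end{Lemma}

\proof
The exponent of $\xi_1\cdots\xi_j$ is the left endpoint Riemann sum for the exponent of $W(t_j)/W(s)$. Since $\sup_{[s,t]}|W|<\infty$ a.s., (\ref{riemann}) implies that
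\[
\varepsilon_n=\max_{0\le j\le n}|w_j-W(t_j)|\to0\quad\mbox{in probability.}
\]
Now $|H_j|\le b+\varepsilon_n\sup_{[s,t]}|V|$ for every $j$, so with probability tending to one all the indicators in (\ref{Sn}) equal one. On that event, summation by parts gives
\begin{align}
S_n&=\sum_{j=1}^nV(t_{j-1})(w_{j-1}-w_j)\nonumber\\
&=W(s)V(s)-w_nV(t)+\sum_{j=1}^nw_j\big(V(t_j)-V(t_{j-1})\big).\label{abel}
\end{align}
Replace each $w_j$ in (\ref{abel}) by $W(t_j)$. The error is at most $\varepsilon_n\big(|V(t)|+\int_{(s,t]}|dV|\big)$, which tends to zero in probability. The last sum becomes $\int_{(s,t]}W(r_n(u))\,dV(u)$, where $r_n(u)$ is the first grid point in $[u,t]$. As $W$ is right continuous, bounded convergence on each path shows that this tends to $\int_{(s,t]}W(u)\,dV(u)$. The claim follows from Lemma~\ref{path}.\qed

\begin{Theorem}[Kella and Boxma]\label{main}
In each of the cases {\rm(F)} and {\rm(L)}, $M$ is a martingale with $E|M(t)|^2\le Ct$ for some constant $C$ and all $t\ge0$, and $M(t)/t\to0$ a.s.\ and in $L^2$ as $t\to\infty$.
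\end{Theorem}

\proof
Let $C=4ab^2$. By Lemma~\ref{moments}, $\limsup_nE|S_n|^2\le C(t-s)$. Hence $\{S_n\}$ is uniformly integrable and the convergence in Lemma~\ref{limit} holds in $L^1$. This and Fatou's lemma give
\[
E[M(t)-M(s)|\F_s]=0,\qquad E|M(t)-M(s)|^2\le C(t-s).
\]
Since $M(0)=0$, only the almost sure limit remains to be shown. Doob's inequality $E\sup_{t\le T}|M(t)|^2\le4E|M(T)|^2$ yields
\begin{equation}\label{dyadic}
E\sum_{m=0}^\infty\ \sup_{2^m\le t\le2^{m+1}}\left|\frac{M(t)}{t}\right|^2
\le\sum_{m=0}^\infty\frac{4C\,2^{m+1}}{4^m}<\infty.
\end{equation}
The series on the left thus converges a.s., so its terms tend to zero.\qed

\begin{Remark}\rm
For L\'evy input, $I$ is a constant vector. Then $w_j=W(t_j)$ and $H_j=e^{\theta Z(t_j)}$ exactly, so both (\ref{riemann}) and the indicators in (\ref{Sn}) can be omitted. No stochastic integral is left in the proof.
\end{Remark}

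\begin{Remark}\rm
Dividing by $t^\gamma$ instead of $t$ changes $4^m$ in (\ref{dyadic}) to $4^{\gamma m}$. Hence $M(t)/t^\gamma\to0$ a.s.\ and in $L^2$ for every $\gamma>1/2$, a rate which was noted in Lemma~1 of \cite{ky2017}.
\end{Remark}

\section{A consequence for the second moment}\label{sec:moment}

In \cite{kb2013} the computation of $[M,M]$ also produces the value of $EM^2(t)$ in case (L). To show that this is not lost here, we derive it in both cases from (\ref{step}).

\begin{Corollary}
In each of the cases {\rm(F)} and {\rm(L)}, for every $t>0$,
\begin{equation}\label{second}
E|M(t)|^2=E\int_0^t\big|e^{\theta Z(u)}\big|^2A(u)\,du.
\end{equation}
\end{Corollary}

\proof
Take $s=0$. The constants in the $O(\cdot)$ terms below are nonrandom and do not depend on $j$ or $n$. By (\ref{step}),
\[
E|S_n|^2=E\sum_{j=0}^{n-1}|H_j|^2\one{|H_j|\le2b}\big(hA(t_j)+O(h^2)\big).
\]
The sum is bounded uniformly in $n$. It converges in probability to the integral in (\ref{second}), because $\max_j|H_j-e^{\theta Z(t_j)}|\le\varepsilon_n\sup_{[0,t]}|V|$ and c\`adl\`ag functions are Riemann integrable. So $E|S_n|^2$ tends to the right side of (\ref{second}). By Lemma~\ref{limit}, it also tends to the left side once we show that $E|S_n|^4=O(1)$.

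For $p,q\in\{0,1,2\}$, (\ref{exponents}) gives $E[\xi_j^p\bar\xi_j^{\,q}|\F_{t_{j-1}}]=e^{O(h)}=1+O(h)$. The coefficients in the expansion of $(1-\xi_j)^2(1-\bar\xi_j)^2$ add up to zero, so the $j$th term $D_j$ of $S_n$ satisfies $E|D_j|^4=O(h)$. Now take expectations in the elementary inequality
\[
|x+d|^4-|x|^4\le4|x|^2\,\mathrm{Re}(\bar xd)+8|x|^2|d|^2+3|d|^4
\]
with $x=D_1+\cdots+D_{j-1}$ and $d=D_j$. The first term on the right has mean zero. The second has mean $O(h)$, by (\ref{step}) and $E|x|^2\le E|S_n|^2=O(1)$, and we have just seen that so does the third. Summing over $j$ gives $E|S_n|^4=O(nh)=O(1)$.\qed

\end{document}
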